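\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ow}{\overline{\omega}}

\begin{document}

\title{Weighted Average-convexity and the Core: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Skoda and Venel proved that if a finite TU-game is weighted average-convex for a given weight system,
then its weighted Shapley value for that system belongs to the core.
We give a short, self-contained proof of this theorem, for arbitrary positive weights and arbitrary priorities.
It consists of one telescoping identity applied twice, and it needs neither a recursive formula for the value nor an induction.
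It also gives an exact expression for the slack in each core inequality.
\end{abstract}

\section{Introduction}

A finite set of players has to divide the worth that it produces by cooperating.
The value of \citet{Shapley53} proposes one division.
The core \citep{Gillies59} is the set of divisions that give every coalition at least what it can produce alone.
It is natural to ask when the proposed division passes this test.

\citet{Shapley71} showed that it does for convex games.
\citet{Sprumont90} and \citet{IU93} reached the same conclusion for the larger class of average convex games,
in which marginal contributions are compared only after being summed over a coalition.
Conditions that are both necessary and sufficient were given by \citet{IU93} and by \citet{IT98}.

To treat unequal players, \citet{Shapley53thesis} attached a positive weight to each of them,
and \citet{KS87} added levels of priority.
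\citet{SV22,SV23} defined a version of average-convexity for each such weight system.
Their main theorem states that it places the corresponding weighted Shapley value in the core.

The proof in \citet{SV22}, which builds on Sprumont's, is the only one we know for general weight systems.
It has four stages.
The value is written in terms of marginal contributions, with alternating sums as coefficients.
An identity between these coefficients is derived from the binomial theorem and a case analysis on priorities.
A first induction turns this identity into a recursion between the values of the subgames.
A second induction, on the number of players, gives the core inequalities.

The aim of this note is to give a direct proof.
We remove the players one at a time in a random order,
and observe that in any game the successive losses of worth add up to the worth of the grand coalition.
Applied to a unanimity game, this observation identifies the expected losses with the weighted Shapley value.
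Applied to the game $T\mapsto v(S\cap T)$, it gives the core inequality for the coalition $S$.
The coefficients that appear are never computed.
It is enough that they are nonnegative and, apart from the weights, common to all players.

The ingredients have precedents.
The random-order description of the weighted value is due to \citet{KS87}.
It is also Proposition~2 of \citet{SV22}, where it is checked by a computation of conditional probabilities
but is not used for the main theorem.
We reprove it in a few lines from proportionality and efficiency,
much as \citet{Shapley53} determines the value of a unanimity game from symmetry and efficiency.
The comparison of marginal contributions to $T$ and to $S\cap T$ appears, for the unweighted value and with explicit coefficients,
in the criterion of \citet{IT98}; see also \citet{IU93}.
Our contribution is to show that one identity yields both the description and the comparison, for every weight system.

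Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:main} proves the theorem (Theorem~\ref{thm:main})
and records the formula for the slack (Corollary~\ref{cor:slack}).
The separate results of \citet{SV22} on communication games are not considered here.

\section{TU-games, Weighted Shapley Value and weighted convexity}
\label{sec:def}

\subsection{TU-games}

Let $N$ be a finite non-empty set of players.
A \emph{TU-game}, or simply a game, is a function $v:2^N\to\RR$ with $v(\emptyset)=0$.
Its \emph{core} consists of the vectors $x\in\RR^N$ such that
\[
\sum_{i\in N}x_i=v(N)
\qquad\text{and}\qquad
\sum_{i\in S}x_i\geq v(S)\quad\text{for all } S\subseteq N.
\]
For $i\in N$ and $T\subseteq N$ we write
\[
\partial_i v(T)=v(T)-v(T\setminus\{i\})
\]
for the marginal contribution of $i$ to $T$. It is zero when $i\notin T$.

For $\emptyset\neq A\subseteq N$, the \emph{unanimity game} $u_A$ equals $1$ on the supersets of $A$ and $0$ elsewhere.
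These games form a basis of the space of games,
because the matrix $(u_A(T))_{A,T\neq\emptyset}$ is triangular with unit diagonal when coalitions are listed by size.

\subsection{Weighted Shapley Value}

A \emph{weight system} $(\omega,\Sigma)$ consists of weights $\omega_i>0$, $i\in N$,
and an ordered partition $\Sigma=(N_1,\ldots,N_m)$ of $N$.
A player $i\in N_k$ has \emph{priority} $p(i)=k$.
For a non-empty coalition $T$ and $i\in N$, put
\[
p(T)=\max_{j\in T}p(j),
\qquad
\ow^T_i=
\begin{cases}
\omega_i & \text{if } i\in T \text{ and } p(i)=p(T),\\
0 & \text{otherwise,}
\end{cases}
\qquad
\ow^T=\sum_{j\in N}\ow^T_j>0.
\]

\begin{definition}[\citealp{KS87}]
The \emph{$(\omega,\Sigma)$-weighted Shapley value} is the linear map $\Phi^\omega$ from games to $\RR^N$ given on the unanimity games by
$\Phi^\omega_i(u_A)=\ow^A_i/\ow^A$.
\end{definition}

\subsection{Weighted convexity}

\begin{definition}[\citealp{SV22}]
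A game $v$ is weighted average-convex for $(\omega,\Sigma)$, or \emph{$(\omega,\Sigma)$-convex}, if
\begin{equation}
\label{eq:convex}
\sum_{i\in R}\ow^T_i\,\partial_i v(T)\;\geq\;\sum_{i\in R}\ow^T_i\,\partial_i v(R)
\end{equation}
for every non-empty $T\subseteq N$ and every $R\subseteq T$.
\end{definition}

Every game satisfies \eqref{eq:convex} with equality when $R=\emptyset$ or $R=T$,
so including these two cases imposes nothing.

\section{Weighted convexity and the core}
\label{sec:main}

\subsection{Result}

\begin{theorem}[\citealp{SV22}, Theorem~1]
\label{thm:main}
For every weight system $(\omega,\Sigma)$ and every $(\omega,\Sigma)$-convex game $v$,
the vector $\Phi^\omega(v)$ belongs to the core of $v$.
\end{theorem}

Start from $N$ and remove the players one at a time until none is left.
When the remaining set is $T$, remove player $i$ with probability $\ow^T_i/\ow^T$.
For each non-empty $T$, let
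\[
c_T=\frac{\mathbb{P}(T\text{ is the remaining set at some stage})}{\ow^T}\;\geq\;0.
\]
The step from $T$ to $T\setminus\{i\}$ is then taken with probability $c_T\,\ow^T_i$, for each $i\in T$.
Hence, for any game $g$, the expected decrease of $g$ at the removal of player $i$ is
\[
x_i(g)=\sum_{T\neq\emptyset}c_T\,\ow^T_i\,\partial_i g(T).
\]
Whatever the order of removal, the successive decreases add up to $g(N)-g(\emptyset)$. Therefore
\begin{equation}
\label{eq:telescope}
\sum_{i\in N}x_i(g)=g(N)\qquad\text{for every game } g.
\end{equation}
We first apply this identity to the unanimity games.

\begin{proposition}[\citealp{KS87}]
\label{prop:value}
For every game $g$, we have $x(g)=\Phi^\omega(g)$.
\end{proposition}

\begin{proof}
Both sides are linear in $g$, so we may take $g=u_A$.
The contribution $\partial_i u_A(T)$ equals $1$ if $i\in A\subseteq T$, and $0$ otherwise.
When $i\in A\subseteq T$, the weight $\ow^T_i$ equals $\ow^A_i$ if $p(T)=p(A)$, and $0$ if $p(T)>p(A)$.
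Thus
\[
x_i(u_A)=\ow^A_i\sum_{T\supseteq A,\ p(T)=p(A)}c_T
\]
for all $i\in N$, both sides being zero when $i\notin A$.
The last sum does not depend on $i$.
Since $\sum_{i}x_i(u_A)=1$ by \eqref{eq:telescope}, it equals $1/\ow^A$.
\end{proof}

A second application gives the core inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:value} and \eqref{eq:telescope}, the coordinates of $\Phi^\omega(v)=x(v)$ add up to $v(N)$.
Fix $S\subseteq N$ and consider the game $g(T)=v(S\cap T)$.
We have $\partial_i g(T)=\partial_i v(S\cap T)$, which is zero unless $i\in S\cap T$.
Using $c_T\geq0$ and \eqref{eq:convex} with $R=S\cap T$, and then \eqref{eq:telescope}, we get
\begin{align*}
\sum_{i\in S}x_i(v)
&=\sum_{T\neq\emptyset}c_T\sum_{i\in S\cap T}\ow^T_i\,\partial_i v(T)\\
&\geq\sum_{T\neq\emptyset}c_T\sum_{i\in S\cap T}\ow^T_i\,\partial_i v(S\cap T)
=\sum_{i\in N}x_i(g)=g(N)=v(S).\qedhere
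\end{align*}
\end{proof}

\subsection{Link with the criterion for the classical Shapley value}

The proof exhibits each core inequality as a nonnegative combination of the inequalities \eqref{eq:convex},
with multipliers $c_T$ that depend only on the weight system.

\begin{corollary}
\label{cor:slack}
For every weight system $(\omega,\Sigma)$, every game $v$ and every $S\subseteq N$,
\begin{equation}
\label{eq:slack}
\sum_{i\in S}\Phi^\omega_i(v)-v(S)
=\sum_{T\neq\emptyset}c_T\sum_{i\in S\cap T}\ow^T_i\,\bigl(\partial_i v(T)-\partial_i v(S\cap T)\bigr).
\end{equation}
In particular, $\Phi^\omega(v)$ is in the core if and only if the right-hand side is nonnegative for every $S$.
\end{corollary}

\begin{proof}
All the equalities in the proof of Theorem~\ref{thm:main} hold for an arbitrary game.
Subtracting the second line of its display from the first gives \eqref{eq:slack}.
The last assertion follows because the coordinates of $\Phi^\omega(v)$ always add up to $v(N)$.
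\end{proof}

Suppose finally that there is a single priority and that all weights equal $1$, and write $n=|N|$ and $t=|T|$.
All coalitions of size $t$ are then equally likely to be reached, so
\[
c_T=\frac{1}{t\binom{n}{t}}=\frac{(t-1)!\,(n-t)!}{n!}.
\]
In this case Corollary~\ref{cor:slack} reduces to the criterion of \citet{IT98},
and Theorem~\ref{thm:main} to the theorem of \citet{Sprumont90} and \citet{IU93}.

\end{document}
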